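\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\E}{\mathbb{E}}
\def\R{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Christoffel Functions for Quantifying the Worst-Case\\ Leakage of a Protected Secret in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar sensitive variable, whose moments of order less than $K$ do not depend on a secret bit, is observed in Gaussian noise. The largest possible mutual information is determined up to a factor polynomial in $K$, for every $K\ge3$, all values of these moments and every noise level. The answer is a max--min formula in the Christoffel function of the moments, evaluated at complex points. For Gaussian moments it gives the exact exponent in $K$. As the signal-to-noise ratio tends to zero, this exponent is only half of what the cumulant expansion suggests.
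\end{abstract}

\section{Introduction}

Suppose that a device handles a secret, modeled as a discrete random variable $X$, through a real \emph{sensitive variable} $Z$ such as the Hamming weight of a masked state. An adversary measures
\begin{equation}
Y=Z+N,\qquad N\sim\mathcal N(0,\sigma^2)\ \text{independent of }(X,Z),
\end{equation}
and the leakage is $I(X;Y)$. A countermeasure of order $K$ guarantees that, for some constants $m_k$,
\begin{equation}\label{eq:bal}
\E(Z^k|X)=m_k\quad\text{a.s.}\qquad(k=0,1,\ldots,K-1).
\end{equation}
This is the high-order correlation immunity of Carlet et al.~\cite{carlet}. In the bounded moment model~\cite{barthe}, conditions of this kind are the definition of security.

Rioul, Cheng and Guilley~\cite{rcg} expanded the leakage in cumulants. When $3\le K\le6$ and the $K$th moment is unbalanced, they obtained
\begin{equation}\label{eq:rcg}
I(X;Y)\sim\frac{\mathrm{Var}\bigl(\E(Z^K|X)\bigr)}{2\,K!\,(\sigma^2+\sigma_Z^2)^K}\qquad(\sigma\to\infty),
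\end{equation}
where $\sigma_Z^2=\mathrm{Var}(Z)$. For bounded $Z$ and finite $X$, the same holds for all $K$ by~\cite{cnw}. But~\eqref{eq:rcg} concerns one fixed implementation in the limit of infinite noise. It does not say when the limit is reached, and its numerator is not controlled by~\eqref{eq:bal}. A designer has a given noise level and a proof of~\eqref{eq:bal}, and so faces a different question: \emph{how large can $I(X;Y)$ be?}

Earlier work gives partial answers. Bounds such as~\cite{beguinot} need the shares to leak through separate channels. Hermite expansions bound the divergence between smoothed laws with common moments~\cite{wv,wy}, provided that the laws are bounded or sub-Gaussian. The classical moment problem has been applied to bits with limited independence, without noise~\cite{bgp}, and to the Gaussian channel in the limit of infinite noise~\cite{gst}. Closest in spirit is the work of Derksen et al.~\cite{dilv}, who bound the advantage of symmetric tests on such bits after random bit flips, and exploit the tails of the Hamming weight. To our knowledge, matching bounds for arbitrary moments were not known, nor was the exact exponent for Gaussian moments.

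Let $K\ge3$ and $n=\lfloor (K-1)/2\rfloor$. Call a law on $\R$ \emph{admissible} if it has moments $m_0,\ldots,m_{K-1}$. We assume that the Hankel matrix $(m_{j+k})_{0\le j,k\le n}$ is positive definite. Otherwise all admissible laws are carried by the zeros of one polynomial of degree at most $n$, so they coincide and nothing leaks. The \emph{Christoffel function} of the moments is
\begin{equation}\label{eq:chr}
\lambda(z)=\min\bigl\{\E|P(Z)|^2:\ \deg P\le n,\ P(z)=1\bigr\}
=\Bigl(\sum_{k=0}^n|p_k(z)|^2\Bigr)^{-1}\qquad(z\in\mathbb C),
\end{equation}
where the $p_k$ are the orthonormal polynomials. Define
\begin{align}
A(y)&=\max_{x\in\R}\ \lambda(x)\,e^{-(x-y)^2/2\sigma^2},\\
B(y)&=\max_{x\in\R}\ \min_{v\ge0}\ \lambda(x+iv)\,e^{(v^2-(x-y)^2)/2\sigma^2},\\
\Lambda&=\sup_{y_0\in\R}\ \frac1\sigma\int_{y_0}^{y_0+\sigma}\frac{B(y)^2}{A(y)}\,dy .
\end{align}
These depend only on the balanced moments and on $\sigma$, and $B\le A\le1$. Our main result is that $\Lambda$ is the worst-case leakage, up to polynomial factors.\footnote{Logarithms are natural. The letter $c$ denotes a positive absolute constant, which may change from line to line. We write $F\approx G$ when $K^{-c}G\le F\le K^cG$.}

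\begin{theorem}\label{thm:main}
Let $K\ge3$ and $\sigma>0$, and let the moments have a positive definite Hankel matrix.
\begin{itemize}
\item[(a)] Every pair $(X,Z)$ satisfying~\eqref{eq:bal}, with $X$ discrete of entropy $H(X)$, has
\[ I(X;Y)\le cK^7\,\bigl(2+H(X)\bigr)\,\Lambda. \]
\item[(b)] Some pair $(X,Z)$ satisfying~\eqref{eq:bal}, with $X$ a uniform bit, has
\[ I(X;Y)\ge \Lambda/(cK^5). \]
\end{itemize}
No constraint is placed on the range of $Z$.
\end{theorem}

We evaluate $\Lambda$ for Gaussian moments, which arise when many masked bits leak in parallel. With $t=\sigma^2/\sigma_Z^2$, the worst-case leakage of a bit is $\approx e^{-2n\mathcal E(t)}$ for an explicit exponent $\mathcal E$ (Theorem~\ref{thm:gauss}). At moderate noise $\mathcal E(t)=\log(1+2t)$. At high noise rare values of $Z$ dominate, and $\mathcal E(t)\sim\frac12\log t$, whereas~\eqref{eq:rcg} suggests $\log t$. Boolean maskings with sufficiently many shares, any $K-1$ of which are uniform, approach this worst case. The loss disappears if the whole masked state is uniformly distributed: over all state sizes, the worst case for a bit is then $\approx(1+2t)^{-K}$ at every noise level (Theorem~\ref{thm:hw}).

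The idea behind Theorem~\ref{thm:main} is that $A(y)$ measures how large the density of $Y$ can be at $y$, and $B(y)$ how much it can depend on the secret. The upper bound on this dependence comes from moving a contour into the complex plane. The difficulty is the converse, since the resulting integral oscillates and the moments are arbitrary. We show that on a shortest path for a suitable flat metric it has no cancellation at all.

Section~\ref{sec:rat} proves this fact. Section~\ref{sec:mi} derives Theorem~\ref{thm:main} and treats Gaussian moments. Section~\ref{sec:hw} applies the results to Hamming weight leakage and gives numerical values, and Section~\ref{sec:concl} concludes.

\section{Gaussian Smoothing of a Rational Function}\label{sec:rat}

Rescaling $Z$ and $N$ together changes neither $I(X;Y)$ nor $\Lambda$, so we take $\sigma=1$ until Section~\ref{sec:gauss}. Write $g(z)=e^{-z^2/2}$, and let $\HH$ be the closed upper half-plane. In this section
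\begin{equation}\label{eq:psi}
\psi(z)=C\prod_{j=1}^d\frac1{z-a_j},\qquad C\ne0,\quad d\ge1,\quad \Im a_j<0,
\end{equation}
where poles may be repeated. For real $x$ we set
\begin{equation}\label{eq:flat}
\psi^\flat(x)=\min_{v\ge0}\ |\psi(x+iv)|\,e^{v^2/2}.
\end{equation}

\subsection{The Curve of Minima}

\begin{lemma}\label{lem:valley}
The following hold.
\begin{itemize}
\item[(i)] The function minimized in~\eqref{eq:flat} decreases up to a point $v(x)\in(0,\sqrt d\,]$ and increases afterwards. Its value at $v(x)+1$ is at most $e\,\psi^\flat(x)$.
\item[(ii)] The function $v(\cdot)$ is smooth and has total variation at most $2d^{3/2}$.
\item[(iii)] The function $\log\psi^\flat$ is smooth and $\sqrt d$-Lipschitz.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Write $a_j=\alpha_j-i\beta_j$. The logarithmic derivative in $v$ of the function in~\eqref{eq:flat} is $v-T(v)$, where
\begin{equation}\label{eq:T}
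T(v)=\sum_{j=1}^d\frac{v+\beta_j}{(x-\alpha_j)^2+(v+\beta_j)^2}.
\end{equation}
The ratio $T(v)/v$ has negative derivative and goes from $+\infty$ to $0$. It therefore equals $1$ at a unique point $v(x)$, which is smooth in $x$ by the implicit function theorem. The product $vT(v)$ is nondecreasing and at most $d$. Hence $v(x)^2\le d$, and for $v\ge v(x)$,
\[ v-T(v)\le v-v(x)^2/v\le2\bigl(v-v(x)\bigr). \]
Integrating from $v(x)$ to $v(x)+1$ completes (i).

For fixed $v>0$, the equation $T(v)=v$ is a polynomial equation of degree $2d$ in $x$. Thus $v(\cdot)$ takes each value in $(0,\sqrt d\,]$ at most $2d$ times, which gives (ii).

At $z=x+iv(x)$ we have $\sum_j|z-a_j|^{-2}\le T(v(x))/v(x)=1$. Since the derivative in $v$ vanishes there, $(\log\psi^\flat)'(x)=-\Re\sum_j(z-a_j)^{-1}$. The Cauchy--Schwarz inequality gives (iii).
\end{IEEEproof}

\begin{remark}
The graph of $v(\cdot)$ is the curve that Biane~\cite{biane} uses to describe free convolution with a semicircle law. It is a familiar contour in random matrix theory. Moving the integral $g*\psi$ onto it gives $|g*\psi|(y)\le\int g(x-y)\psi^\flat(x)\,|dz|$. The next lemma reverses this inequality, with $dx$ in place of $|dz|$.
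\end{remark}

\subsection{Absence of Cancellation}

\begin{lemma}\label{lem:geo}
For every $\psi$ of the form~\eqref{eq:psi} and every real $y$,
\begin{equation}
\Bigl|\int_\R g(x-y)\,\psi(x)\,dx\Bigr|\ \ge\ \int_\R g(x-y)\,\psi^\flat(x)\,dx .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The function $R(z)=g(z-y)\psi(z)$ is analytic and has no zero in a slightly larger half-plane than $\HH$. Let $J$ be a primitive of $R$. Give a curve $\gamma$ in $\HH$ the length $\int_\gamma|R|\,|dz|$, which is the Euclidean length of $J\circ\gamma$.

Fix $r>0$ and consider the curves in $\HH$ that join the line $\Re z=-r$ to the line $\Re z=r$. We have
\[ |R(x+iv)|=g(x-y)\,|\psi(x+iv)|\,e^{v^2/2}. \]
By Lemma~\ref{lem:valley}(i), replacing $v$ by $\min(v,\sqrt d)$ along a curve does not increase its length. The infimum of the lengths may thus be taken over curves in the rectangle $[-r,r]\times[0,\sqrt d\,]$. There $|R|$ is continuous and positive, so by the Arzel\`a--Ascoli theorem the infimum is attained by some curve $\gamma$ in the rectangle. Every subarc of $\gamma$ is then a shortest path in $\HH$ between its endpoints.

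We claim that $J\circ\gamma$ is a straight segment. Let $z_1$ be a point of $\gamma$. As $J'(z_1)\ne0$, the map $J$ has a local inverse on a small disc centered at $J(z_1)$. We check that the part of this disc that corresponds to $\HH$ is convex, if the disc is small enough. When $\Im z_1>0$ it is the whole disc. When $z_1$ is real, it is the part lying to the left of the curve $x\mapsto J(x)$. The tangent to this curve has direction $\arg R(x)$, and
\[ \frac{d}{dx}\arg R(x)=-\Im\sum_j\frac1{x-a_j}=T(0)>0 . \]
The curve turns strictly to the left, so that part is again convex.

Now take a short subarc of $\gamma$ through $z_1$. The chord joining the ends of its image lies in this convex set, and pulls back to a competing path in $\HH$. By minimality the image is the chord, traversed monotonically. This proves the claim.

Consequently
\[ \Bigl|\int_\gamma R\,dz\Bigr|=\int_\gamma|R|\,|dz|\ \ge\ \int_{-r}^r g(x-y)\,\psi^\flat(x)\,dx . \]
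By Cauchy's theorem, $\int_\gamma R\,dz$ differs from $\int_{-r}^rR\,dx$ by integrals along the vertical sides of the rectangle. These tend to zero as $r\to\infty$.
\end{IEEEproof}

\section{Worst-Case Mutual Information}\label{sec:mi}

\subsection{Density Bounds}

The polynomial $Q=\sum_{k\le n}p_k^2$ equals $1/\lambda\ge1$ on $\R$, and $\int Q\,d\mu=n+1$ for every admissible $\mu$. Write $Q=|S|^2$ on $\R$, where $S$ has degree $n$ and all its zeros lie in the open lower half-plane. From now on
\[ \psi=S^{-2},\qquad d=2n,\qquad b=\sqrt d . \]
On $\R$ we have $|\psi|=\lambda$, and on $\HH$,
\begin{equation}
|\psi(z)|\le\lambda(z)\le(n+1)\,|\psi(z)| .
\end{equation}
The first inequality holds because $\sum_k|p_k/S|^2$ is bounded and subharmonic on $\HH$, and equals $1$ on $\R$. The second follows by taking $P=S/S(z)$ in~\eqref{eq:chr}. Hence
\begin{equation}\label{eq:B0}
B_0(y):=\max_x\ g(x-y)\,\psi^\flat(x)\qquad\text{satisfies}\qquad B_0\le B\le(n+1)B_0 .
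\end{equation}
Since $B_0(y)=\max_x g(x)\psi^\flat(y+x)$, the function $\log B_0$ is $b$-Lipschitz.

If $Z$ has law $\mu$, then $Y$ has density $(g*\mu)/\sqrt{2\pi}$. We first bound how much this density can vary. The identity~\eqref{eq:weyl} below is the classical one behind the Weyl circles of the moment problem~\cite{akhiezer}.

\begin{lemma}\label{lem:diff}
There is a number $\kappa=cK^{11/4}$ such that, for all admissible $\mu,\mu'$,
\[ \sum_{j\in\mathbb Z}\kappa_j^2\le\kappa^2,\qquad\text{where}\quad
\kappa_j=\sup_{y\in[j,j+1]}\frac{|g*\mu-g*\mu'|(y)}{B_0(y)} . \]
\end{lemma}

\begin{IEEEproof}
Let $\nu=\mu-\mu'$, and let $\tau=Q\cdot(\mu+\mu')$, a measure of mass $2(n+1)$. Let $\mathcal C$ be the curve $\xi\mapsto\xi+i(v(\xi)+1)$. Cauchy's formula on the region between $\mathcal C$ and its mirror image gives, for real $x$,
\[ g(x-y)=-\frac1\pi\Im\int_{\mathcal C}\frac{g(z-y)}{z-x}\,dz . \]
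The quotient $(S(z)^2-S(x)^2)/(z-x)$ is a polynomial in $x$ of degree less than $K$, so $\nu$ annihilates it. This means that
\begin{equation}\label{eq:weyl}
\int\frac{d\nu(x)}{z-x}=\psi(z)\int\frac{S(x)^2\,d\nu(x)}{z-x}.
\end{equation}
Together with Lemma~\ref{lem:valley}(i), these identities give
\begin{equation}\label{eq:cauchy}
|g*\nu|(y)\le\frac e\pi\iint\frac{g(\xi-y)\,\psi^\flat(\xi)}{\sqrt{1+(\xi-x)^2}}\,\bigl(1+|v'(\xi)|\bigr)\,d\xi\,d\tau(x).
\end{equation}
By~\eqref{eq:B0} and Lemma~\ref{lem:valley}(iii),
\[ g(\xi-y)\,\psi^\flat(\xi)\le B_0(y)\min\bigl\{1,\,e^{b|\xi-y|-(\xi-y)^2/2}\bigr\}. \]
The minimum is at most $k(\xi-y')$ whenever $|y'-y|\le1$, where $k(x)=\min\{1,e^{2b+1-|x|}\}$.

Let $\omega(y)$ be the right side of~\eqref{eq:cauchy} with $g(\xi-y)\psi^\flat(\xi)$ replaced by $k(\xi-y)$. Then $\kappa_j\le\omega$ throughout $[j,j+1]$, so $\sum_j\kappa_j^2\le\|\omega\|_2^2$. The inequalities of Young and Minkowski and Lemma~\ref{lem:valley}(ii) give
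\[ \|\omega\|_2\le\frac e\pi\,2(n+1)\Bigl(\sqrt\pi\,\|k\|_1+2d^{3/2}\|k\|_2\Bigr). \]
As $\|k\|_2^2\le\|k\|_1=4b+4$, this is at most $cK^{11/4}$.
\end{IEEEproof}

\begin{lemma}\label{lem:mass}
For every probability measure $w$ on $\R$ with finite mean, some admissible law dominates the measure $\frac12\lambda w$. Moreover, every admissible $\mu$ satisfies
\begin{equation}\label{eq:env}
\tfrac12A-\kappa B_0\ \le\ g*\mu\ \le\ (n+1)A .
\end{equation}
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:chr}, $\lambda(x)P(x)^2\le\E P(Z)^2$ for real $P$ of degree at most $n$. So the numbers $m_k-\frac12\int x^k\lambda\,dw$, for $k<K$, have a positive definite Hankel matrix of size $n+1$. They are finite because $K-1\le2n+1$. A real sequence indexed by $0,\ldots,2n$ or by $0,\ldots,2n+1$ with this property is the moment sequence of a positive measure~\cite{cf}. Adding $\frac12\lambda w$ to that measure proves the first claim.

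Taking a point mass for $w$, we get for each $y$ an admissible $\mu'$ with $(g*\mu')(y)\ge\frac12A(y)$. Lemma~\ref{lem:diff} then gives the lower bound in~\eqref{eq:env}. The upper bound follows from $(g*\mu)(y)=\int g(x-y)\lambda(x)\,Q(x)\,d\mu(x)$.
\end{IEEEproof}

\subsection{Mutual Information Bounds}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
We first show that for all admissible $\mu,\mu'$,
\begin{equation}\label{eq:hel}
\int\Bigl(\sqrt{g*\mu}-\sqrt{g*\mu'}\Bigr)^2dy\le cK^7\Lambda .
\end{equation}
Let $G=\{y:A(y)\ge4\kappa B_0(y)\}$. On $G$, both $g*\mu$ and $g*\mu'$ are at least $A/4$ by~\eqref{eq:env}. The integrand is then at most $(g*\mu-g*\mu')^2/A$. So $G$ contributes at most
\[ \sum_j\kappa_j^2\int_j^{j+1}\frac{B_0^2}{A}\le\kappa^2\Lambda . \]

Outside $G$ we bound the integrand by
\[ (g*\mu+g*\mu')(y)=B_0(y)\int r_x(y)\,d\tau(x),\qquad r_x(y)=\frac{\lambda(x)g(x-y)}{B_0(y)}, \]
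with $\tau$ as in Lemma~\ref{lem:diff}. For $y\notin G$ we have $r_x\le A/B_0<4\kappa$ and $B_0\le4\kappa B_0^2/A$. Since $\log B_0$ is $b$-Lipschitz, $\log r_x(y)$ decreases at rate at least $1$ as $y$ moves away from $[x-b-1,x+b+1]$. At most $2b+4$ intervals $[j,j+1]$ meet this segment. On each side of it we sum a geometric series, starting from the first interval not contained in $G$. This gives
\[ \sum_j\ \sup_{[j,j+1]\setminus G}r_x\le4\kappa(2b+10). \]
The complement of $G$ therefore contributes at most $2(n+1)(4\kappa)^2(2b+10)\Lambda\le cK^7\Lambda$, and~\eqref{eq:hel} follows.

Now let $f_x$ be the density of $Y$ given $X=x$, let $f$ be the density of $Y$, and let $\pi_x=\Pr(X=x)$. Then $f_x/f\le1/\pi_x$. We use the elementary inequality
\[ u\log u-u+1\le(2+\log u_0)(\sqrt u-1)^2\qquad(0\le u\le u_0,\ u_0\ge1), \]
as in~\cite{bm}. It gives
\begin{equation}\label{eq:bm}
D(f_x\|f)\le\Bigl(2+\log\frac1{\pi_x}\Bigr)\int\bigl(\sqrt{f_x}-\sqrt f\bigr)^2 .
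\end{equation}
The conditional and unconditional laws of $Z$ are all admissible. Apply~\eqref{eq:hel} and average over $x$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $y_0$ with $\int_{y_0}^{y_0+1}B^2/A\ge\Lambda/2$. Put $\ell=\sqrt{d+3}$ and
\[ u(z)=\frac{\ell^2}{2(z-y_0+i\ell)^3},\qquad\chi=u\psi . \]
Then $\chi$ has the form~\eqref{eq:psi} with $d+3$ poles. For $k<K$ the function $z^k\chi(z)$ is analytic on $\HH$ and is $O(|z|^{-2})$, so $\int_\R x^k\chi\,dx=0$. On $\R$, $|u|$ is a probability density with finite mean, and $|\chi|=\lambda|u|$. By Lemma~\ref{lem:mass}, some admissible $\mu$ dominates $\frac12|\chi|\,dx$. For every real $\theta$, the two laws
\[ \mu_\pm=\mu\pm\tfrac12\Re\bigl(e^{i\theta}\chi(x)\bigr)\,dx \]
are therefore admissible. Take them as the laws of $Z$ given a uniform bit $X$.

When the two conditional densities of $Y$ are $f\pm\delta$, we have
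\begin{equation}\label{eq:js}
I(X;Y)\ge\frac12\int\frac{\delta^2}{f},
\end{equation}
because $(1+a)\log(1+a)+(1-a)\log(1-a)\ge a^2$ for $|a|\le1$. Averaging over $\theta$ and using~\eqref{eq:env}, we find a value of $\theta$ for which
\begin{equation}\label{eq:low}
I(X;Y)\ge\frac1{cK}\int_{y_0}^{y_0+1}\frac{|g*\chi|^2}{A}\,dy .
\end{equation}

Fix $y\in[y_0,y_0+1]$, and let $x^*$ attain the maximum in~\eqref{eq:B0}. Lemma~\ref{lem:valley}(iii) gives $|x^*-y|\le b$. It also gives
\[ g(x-y)\,\psi^\flat(x)\ge e^{-3}B_0(y)\qquad\text{for }|x-x^*|\le1/b . \]
For these $x$ we have $|x-y_0|\le b+2\le2\ell$. The minimum defining $\chi^\flat(x)$ is attained at a height at most $\ell$, where $|u|\ge1/(54\ell)$. Hence $\chi^\flat(x)\ge\psi^\flat(x)/(54\ell)$. Lemma~\ref{lem:geo}, applied to $\chi$, now yields
\[ |g*\chi|(y)\ge\frac2b\cdot\frac{e^{-3}B_0(y)}{54\,\ell}\ge\frac{B(y)}{cK^2}. \]
Substituting in~\eqref{eq:low} completes the proof.
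\end{IEEEproof}

\begin{remark}
The number of independent samples needed to tell two laws apart is, up to constants, the inverse of their squared Hellinger distance. By~\eqref{eq:hel}, any two secret values require at least $1/(cK^7\Lambda)$ independent traces. By~\eqref{eq:bm} and convexity, $cK^5/\Lambda$ traces suffice against the pair in (b). So the number of traces that~\eqref{eq:bal} certifies is $\approx1/\Lambda$.
\end{remark}

\subsection{The Exponent for Gaussian Moments}\label{sec:gauss}

Let the $m_k$ be the moments of a Gaussian law of variance $\sigma_Z^2$. Put
\[ t=\sigma^2/\sigma_Z^2,\qquad s=1+2t . \]
Let $I^*(K,t)$ be the supremum of $I(X;Y)$ under~\eqref{eq:bal} when $X$ is a uniform bit.

\begin{theorem}\label{thm:gauss}
The equation
\begin{equation}\label{eq:r}
\frac{s\,(r+1)^2}{(s+1)\,r}=1+\frac1r+\log(rs)
\end{equation}
has a unique root $r>1$. Let $\Theta(t)$ be half the common value of its two sides. Then, uniformly in $K\ge3$ and $t>0$,
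\begin{equation}
I^*(K,t)\approx e^{-2n\mathcal E(t)},\qquad \mathcal E(t)=\min\bigl\{\log(1+2t),\ \Theta(t)\bigr\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Normalize $Z$ to mean $0$ and variance $1$, so that $\sigma^2=t$. We may assume $t\ge1/d$. Indeed, for smaller $t$ we have $d\,\mathcal E(t)\le2$ and $I^*(K,1/d)\le I^*(K,t)\le\log2$. By Theorem~\ref{thm:main} it suffices to evaluate $\Lambda$.

\emph{The Christoffel function.}
Write $w\in\HH$ as $w=(\zeta+1/\zeta)/\sqrt2$, with $|\zeta|\ge1$ and $\Im\zeta\ge0$. Set
\[ U(w)=\log|\zeta|+\tfrac12\bigl(1+\Re\zeta^{-2}\bigr). \]
Up to an additive constant, $U(w)$ is the average of $\log|w-a|$ over $a$ in the semicircle law on $[-\sqrt2,\sqrt2]$. It is the real part of an analytic function with derivative $\sqrt2/\zeta$, so it is $\sqrt2$-Lipschitz. On $\R$ we have $U(x)\le x^2/2$, with equality on $[-\sqrt2,\sqrt2]$. We claim that
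\begin{equation}\label{eq:lamU}
\frac{e^{-dU(w)}}{n+1}\le\lambda(\sqrt d\,w)\le K^c\,e^{-dU(w)},
\end{equation}
where the first inequality holds on $\HH$ and the second for $\Im w\ge1/d$.

The orthonormal Hermite polynomials satisfy Cram\'er's inequality~\cite{indritz},
\begin{equation}\label{eq:cramer}
|h_k(x)|\le e^{x^2/4}\qquad(x\in\R).
\end{equation}
Extend $U$ to the lower half-plane by symmetry. For $k\le n$, the function $\log|h_k(\sqrt d\,w)|-nU(w)$ is subharmonic off $[-\sqrt2,\sqrt2]$ and bounded above at infinity. By~\eqref{eq:cramer} it is nonpositive on that interval, hence everywhere. This proves the first inequality.

For the second, let $P$ have as zeros the $(j-\frac12)/n$ quantiles of the semicircle law, $1\le j\le n$. Their counting function is within $\frac12$ of $n$ times the distribution function. The total variation of $a\mapsto\log|w-a|$ on the interval is at most $2\log(1+3/\Im w)$. After multiplying $P$ by a constant, we get
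\[ \bigl|\log|P(w)|-nU(w)\bigr|\le\log(1+3d)\qquad(\Im w\ge1/d). \]
For real $x$, it follows that $|P(x)|\le|P(x+i/d)|\le cKe^{nU(x)}$. Therefore
\[ \E|P(Z/\sqrt d)|^2\le cK^{5/2}\int e^{d(U(x)-x^2/2)}dx\le cK^{5/2}, \]
and~\eqref{eq:chr} gives the second inequality.

\emph{The max--min.}
For real $y$, and $w=x+iv$, let
\[ \Phi(w)=U(w)+\frac{(x-y)^2-v^2}{2t},\qquad \eta(w)=w+\frac{\sqrt2\,t}\zeta=\frac{\zeta+s/\zeta}{\sqrt2}. \]
Then $t\,\partial_x\Phi=\Re\eta-y$ and $t\,\partial_v\Phi=-\Im\eta$. Consider the curve made of the half-ellipse $|\zeta|=\sqrt s$ and the two real rays beyond it. It is a graph over the real axis, of height at most $\sqrt2\,t$. In the open half-plane, $\Im\eta$ is negative below this curve and positive above it. So $\max_v\Phi$ is attained on the curve. Along the curve, $\eta$ is real and increases from $-\infty$ to $+\infty$. So the minimum over $x$ is attained where $\eta=y$. At that point $(w-y)^2/2t=t\zeta^{-2}$, and $\zeta/\sqrt s$ is the parameter of the point $y/\sqrt s$. Hence
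\begin{equation}
U_t(y):=\min_x\max_{v\ge0}\Phi=\log|\zeta|+\tfrac12+\tfrac s2\Re\zeta^{-2}=\tfrac12\log s+U(y/\sqrt s).
\end{equation}
Raising the curve by $1/d$ changes $\Phi$ by at most $c/d$, since $t\ge1/d$. Thus~\eqref{eq:lamU} gives $B(\sqrt d\,y)\approx e^{-dU_t(y)}$.

Next apply~\eqref{eq:env}, rescaled to noise variance $t$, to the Gaussian law itself. Its middle term at $\sqrt d\,y$ is $\sqrt{t/(1+t)}\,e^{-dq(y)}$, where $q(y)=y^2/(1+s)$. Since also $A\ge B$, we obtain $A(\sqrt d\,y)\approx e^{-d\min\{U_t,q\}}$. Therefore
\begin{equation}\label{eq:ratio}
(B^2/A)(\sqrt d\,y)\approx\exp\bigl(-d\max\{U_t(y),\,2U_t(y)-q(y)\}\bigr).
\end{equation}

\emph{The worst observation.}
By symmetry take $y\ge0$. The ratio $U_t'(y)/y$ equals $1/s$ up to $y=\sqrt{2s}$ and then decreases to $0$. The ratio $q'(y)/y=2/(1+s)$ lies strictly between $1/s$ and $2/s$. So $U_t-q$ decreases strictly from $\frac12\log s$ to $-\infty$, and has a unique zero $y_*$. Its value at $\sqrt{2s}$ is $\frac12\log s-\frac{s-1}{s+1}>0$, so $y_*>\sqrt{2s}$. Writing $y_*^2=s(r+1)^2/2r$ with $r>1$ turns $q(y_*)=U_t(y_*)$ into~\eqref{eq:r}, and $U_t(y_*)=\Theta(t)$.

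On $[0,y_*]$, the maximum in~\eqref{eq:ratio} is $2U_t-q$. On $[0,\infty)$ this function first increases and then decreases, so its minimum on $[0,y_*]$ is at an endpoint. The endpoint values are $\log s$ and $\Theta(t)$. Beyond $y_*$ the maximum is $U_t$, which increases. This proves $\Lambda\le K^ce^{-d\mathcal E(t)}$.

Conversely, $B^2/A\ge B^2$ everywhere, and $B^2/A\approx B$ to the right of $\sqrt d\,y_*$. Also $B\approx B_0$, and $\log B_0$ is $(b/\sigma)$-Lipschitz. Integrating over the intervals of length $\sigma/b$ that start at $0$ and at $\sqrt d\,y_*$ gives $\Lambda\ge K^{-c}e^{-d\mathcal E(t)}$.
\end{IEEEproof}

\begin{remark}\label{rem:half}
Since $1/r+\log r\ge1$, we have $\Theta\ge1+\frac12\log s$. So $\mathcal E(t)=\log(1+2t)$ whenever $1+2t\le e^2$. As $t\to\infty$, \eqref{eq:r} forces $r$ to be of order $\log t$, and $\mathcal E(t)=\frac12\log(t\log t)+O(1)$. For fixed $K$, therefore, $I^*(K,t)$ has the exact order
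\[ (t\log t)^{-\lfloor(K-1)/2\rfloor}, \]
rather than $t^{-K}$. This does not contradict~\eqref{eq:rcg}, because the worst implementation changes with the noise level.
\end{remark}

\section{Hamming Weight Leakage and Numerical Values}\label{sec:hw}

Consider a masked state $W\in\{0,1\}^L$ whose bits leak in parallel, so that $Z=w_H(W)$ is its Hamming weight. If any $K-1$ bits of $W$ are uniform given $X$, then~\eqref{eq:bal} holds with binomial moments and $\sigma_Z^2=L/4$. In the code-based maskings simulated in~\cite{rcg}, a uniform secret also makes the whole state $W$ uniform. This extra property turns out to matter.

\begin{theorem}\label{thm:hw}
Let $K\ge3$, $t>0$, $Z=w_H(W)$ and $\sigma^2=tL/4$.
\begin{itemize}
\item[(a)] Let $X$ be a uniform bit. The supremum of $I(X;Y)$, over all states any $K-1$ bits of which are uniform given $X$, tends to $I^*(K,t)$ as $L\to\infty$. The limit is the same if we also require $X=W_1\oplus\cdots\oplus W_L$.
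\item[(b)] Let $W$ be uniform on $\{0,1\}^L$, let $X$ be uniform on $M$ values, and let~\eqref{eq:bal} hold. Then, for every $L$,
\[ I(X;Y)\le cK^2M\,(1+2t)^{-K}. \]
For $M=2$ and all sufficiently large $L$, some such pair has $I(X;Y)\ge(1+2t)^{-K}/(12\sqrt K)$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Replace $Z$ by $(2w_H(W)-L)/\sqrt L$, so that the noise has variance $t$. The balanced moments tend to the standard Gaussian moments as $L\to\infty$. For a uniform bit, $I(X;Y)$ is uniformly continuous in the conditional laws of $Z$ for total variation. Because of the Gaussian noise, it is also continuous for weak convergence.

(a) Fix $\epsilon>0$. For large $L$, the Gaussian moments minus $1-\epsilon$ times the binomial moments have a positive definite Hankel matrix. So they are the moments of a positive measure of mass $\epsilon$. Adding this measure to $1-\epsilon$ times each conditional law gives two laws with Gaussian moments. Letting $\epsilon\to0$ shows that the limit superior is at most $I^*(K,t)$.

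Conversely, let $\mu_0,\mu_1$ have Gaussian moments of orders less than $K$. Approximate $\mu_x$, weakly and in these moments, by a finitely supported law $\mu_x'$. Let $\gamma_K$ be the $K$-point Gauss--Hermite law, which has the same moments as $\mu_x$. Move each atom of $(1-\epsilon)\mu_x'+\epsilon\gamma_K$ to the nearest normalized Hamming weight of parity $x$. If the approximation is good and $L$ is large, the resulting moments are arbitrarily close to the binomial ones. We make them equal by adjusting the $K$ masses that come from $\gamma_K$. This is a Vandermonde system whose inverse stays bounded, so the masses stay positive. Given the weight, draw $W$ uniformly. Then $X$ is the parity of $W$, and any $k<K$ bits all equal $1$ with conditional probability
\[ \E\Bigl[\tbinom{w_H(W)}k\Bigm|X\Bigr]\Big/\tbinom Lk=2^{-k}. \]
Thus any $K-1$ bits are uniform given $X$. Weak continuity completes (a).

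(b) \emph{Upper bound.} We use the Hermite argument of~\cite{wv,wy}, with a reference Gaussian of about half the true variance. If $L<K$, the moments determine the law of $Z$ and nothing leaks. If $t<1/K$, the bound follows from $I(X;Y)\le\log M$. So let $L\ge K$ and $t\ge1/K$. Put
\[ \alpha=\tfrac12(1+1/K),\qquad\rho=\alpha/(\alpha+t)\le(1+1/K)/s . \]
Write $\varphi_a$ for the density of $\mathcal N(0,a)$, and keep the notation $f_x$, $f$ for the densities of $Y$. Mehler's formula and~\eqref{eq:bal} give
\[ \E\int\frac{(f_X-f)^2}{\varphi_{\alpha+t}}=\sum_{k\ge K}\rho^k\,\mathrm{Var}\Bigl(\E\bigl(h_k(Z/\sqrt\alpha)\bigm|X\bigr)\Bigr). \]
Since $\E e^{\theta Z}\le e^{\theta^2/2}$ for all real $\theta$, we have $\E e^{Z^2/4\alpha}\le(1-\frac1{2\alpha})^{-1/2}=\sqrt{K+1}$. Conditioning on $X$ multiplies this expectation by at most $M$. By~\eqref{eq:cramer}, each variance is therefore at most $M(K+1)$. As $\rho^K\le es^{-K}$ and $1/(1-\rho)\le K+1$,
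\begin{equation}\label{eq:chi}
\E\int\frac{(f_X-f)^2}{\varphi_{\alpha+t}}\le cK^2Ms^{-K}.
\end{equation}

We now compare $f$ with $\varphi_{\alpha+t}$. The variable $Z$ lives on a grid of step $2/\sqrt L$ in $[-\sqrt L,\sqrt L]$. With $H_2$ the binary entropy, $\binom Lj\ge e^{LH_2(j/L)}/\sqrt{2L}$~\cite[Ch.~10]{ms}, and $\log2-H_2(\frac{1+a}2)\le a^2\log2$. Since $\log 2<\frac34\le\frac1{2\alpha}$, each grid point $z$ has probability at least $e^{-z^2/2\alpha}/\sqrt{2L}$. Hence
\[ f(y)\ge\sqrt{\pi\alpha/L}\ \varphi_{\alpha+t}(y)\sum_z\varphi_{\rho t}(z-\rho y). \]
Here $1/(K+2)\le\rho t\le1$, so $2/\sqrt L\le3\sqrt{\rho t}\le2\sqrt L$. If $|\rho y|\le\sqrt L$, at least $\frac34\sqrt{\rho tL}$ grid points therefore lie within $3\sqrt{\rho t}$ of $\rho y$. This gives $f(y)\ge\varphi_{\alpha+t}(y)/c$ for $|y|\le\sqrt L/\rho$.

Finally, $I(X;Y)=\int\E[f_X\log(f_X/f)]\,dy$. The integrand is at most $\E(f_X-f)^2/f$, and also at most $f\log M$. We use the first bound and~\eqref{eq:chi} for $|y|\le\sqrt L/\rho$. The remaining values of $Y$ have probability at most
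\[ 2\exp\Bigl(-\frac{L}{\rho^2(1+s)}\Bigr)\le2\exp\Bigl(-\frac{9Ks^2}{16(1+s)}\Bigr)\le2s^{-K}. \]
The last step holds because $\frac{9s^2}{16(1+s)}-\log s$ is convex, with minimum $\frac34-\log2>0$ at $s=2$.

\emph{Lower bound.} First let $Z$ be standard Gaussian, and put $a(z)=h_K(\sqrt2z)\,e^{-z^2/2}$. By~\eqref{eq:cramer}, $|a|\le1$. Also $\E[a(Z)Z^k]=0$ for $k<K$. So $\Pr(X=\pm1|Z)=(1\pm a(Z))/2$ defines a uniform bit that satisfies~\eqref{eq:bal}. The conditional densities of $Y$ are $f\pm\delta$, with
\[ \delta(y)=2^{-1/2}s^{-K/2}\,h_K\bigl(y/\sqrt{s/2}\bigr)\,\varphi_{s/2}(y). \]
By~\eqref{eq:js} and the Cauchy--Schwarz inequality,
\[ I(X;Y)\ge\tfrac14s^{-K}\bigl(\E|h_K(Z)|\bigr)^2\ge\tfrac14s^{-K}\bigl|\E\,h_K(Z)e^{i\sqrt KZ}\bigr|^2
=\frac{s^{-K}K^Ke^{-K}}{4\,K!}\ge\frac{s^{-K}}{4e\sqrt K}. \]
For binomial $Z$, replace $a(z)$ by $(1-\epsilon)a(z)-P_L(z)e^{-z^2/2}$, where the polynomial $P_L$ of degree less than $K$ restores the $K$ orthogonality conditions. By the central limit theorem, the matrix of this linear system has an invertible limit and its right side tends to zero. Hence $P_L\to0$, and the new function is bounded by $1$ for large $L$. Weak continuity and $4e<12$ finish the proof.
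\end{IEEEproof}

Table~\ref{tab} lists the exponents, computed from~\eqref{eq:r}. Numerically, the two branches of $\mathcal E$ cross at $t\simeq5.08$, a signal-to-noise ratio of about $-7$~dB. With less noise, limited independence guarantees the same exponent as a uniform state. With more noise it guarantees a smaller one.

\begin{table}[h]
\centering
\caption{Decay of the leakage in nats per unit of protection order, as $K\to\infty$.}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
$t=\sigma^2/\sigma_Z^2$ & 0.1 & 1 & 3 & 10 & 100 & 1000\\\hline
Worst case, Gaussian moments: $\mathcal E(t)$ & 0.18 & 1.10 & 1.95 & 2.80 & 4.14 & 5.44\\
Worst case, uniform state: $\log(1+2t)$ & 0.18 & 1.10 & 1.95 & 3.04 & 5.30 & 7.60\\
Noise factor in~\eqref{eq:rcg}: $\log(1+t)$ & 0.10 & 0.69 & 1.39 & 2.40 & 4.62 & 6.91\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

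For scalar leakage in Gaussian noise, we determined what balanced moments guarantee about a secret bit, up to a factor polynomial in the protection order and at every noise level. For Gaussian moments at high noise, the guarantee has about half the exponent of the cumulant expansion. In the Hamming weight model, a uniformly distributed state restores the full exponent. The polynomial factors were not optimized and are too large for numerical use at small orders. The analogue of Theorem~\ref{thm:main} under a range constraint on $Z$, and its extension to vector leakage, remain open.

\end{document}
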